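# THE OPTIMAL RATE OF STRONG APPROXIMATION FOR DENSITY ESTIMATORS FROM WEAKLY DEPENDENT OBSERVATIONS WITH BOUNDED JOINT DENSITIES

Claude

*Autonomous unpublished manuscript*

Neumann (1998) paired a kernel density estimator from a geometrically β-mixing sequence with its i.i.d. counterpart to within $[n^{-1/2}+(nh^d)^{-1}]\log n$, under conditions on the densities given the whole past. We determine how much of this rate survives under the classical condition of bounded joint densities. The answer depends on the kernel. Let it be bounded, compactly supported and mildly regular, and let $p_K$ be the infimum of all $p$ for which its Fourier transform is in $L^p$. If $p_K\ge1$ and $h=n^{-a}$ with $0<a<1/d$, the best power of $n$ attainable for all such sequences is that of $n^{-1/2}+(nh^d)^{-1/p_K}$. The second term is forced by one explicit sequence, which has bounded Lipschitz joint densities of every order and can be made $r$-wise independent for any fixed $r$. For the spherical Epanechnikov kernel, Neumann's rate persists up to logarithms if and only if $d\le3$. For the same kernels and bandwidths, $(nh^d)^{-1/p_K}$ also gives the optimal power for pairing the standard bootstrap with the i.i.d. estimator.

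## 1. Introduction

A kernel estimator with a small bandwidth is almost blind to short-range dependence. If a mixing time series has bounded bivariate densities, the estimator of its stationary density has the same pointwise limit law as under independence. This goes back to [20] and is known as whitening by windowing [10]. Bounded joint densities, of order two or of all orders, have remained standard hypotheses; see, for example, [13].

Neumann [16] obtained a global form of this principle. He constructed a time series $X_1,\dots,X_n$ in $\mathbb R^d$ and an i.i.d. sample $Y_1,\dots,Y_n$ from one Poisson process, so that the respective kernel estimators satisfy, with high probability,

$$\sup_x|\hat f_h(x)-\tilde f_h(x)|=O\big([n^{-1/2}+(nh^d)^{-1}]\log n\big).\tag{1.1}$$

His hypotheses are stronger than those of [20]. The density of $X_i$ given its entire past has to be bounded and Lipschitz, and has to forget the remote past quickly. The same embedding underlies the soft local times of [18], which gave total variation bounds for the unordered sample of a Markov chain in [7]. That work also rests on conditional densities, as do the limit theorems for the maximal deviation in [14].

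This leaves open whether (1.1) can be improved to a theorem about joint densities. We show that in general it cannot, and we find the rate which replaces it. Put $N=nh^d$ and let $K^\sharp$ be the decreasing rearrangement of the modulus of the Fourier transform of the kernel $K$. We construct a geometrically β-mixing sequence, with bounded joint densities of all orders, for which every pairing has an error of at least

$$K^\sharp(n^\varepsilon N)-n^{-1}$$

with probability tending to one, for each $\varepsilon>0$. Conversely, every geometrically β-mixing sequence with bounded marginal and bivariate densities admits a pairing whose error is, up to logarithms, at most

$$n^{-1/2}+\frac1N\int_0^NK^\sharp+\Big(\frac1N\int_N^\infty (K^\sharp)^2\Big)^{1/2}.$$

Both results hold for all kernels satisfying Assumption 3 below. For the spherical Epanechnikov kernel with $d=4$ and the usual bandwidth $h=n^{-1/8}$, the best exponent is $7/16$, whereas (1.1) would give $1/2$.

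The closest results of this type known to us concern Gaussian approximation for independent data. On the present scale, and up to logarithms, [19] gives the rate $N^{-1/2-1/(2d)}$, and [5] gives $N^{-1/2-1/\max(d,2)}$ for Lipschitz kernels and regular densities. Fourier-analytic lower bounds for the Gaussian approximation of empirical processes were introduced by Beck [2]. They do not apply to our problem, in which both objects are empirical processes. Indeed, under Neumann's hypotheses (1.1) holds for arbitrarily rough bounded kernels.

As an application, we obtain the corresponding upper and lower bounds for the strong approximation of the standard bootstrap. They improve [16, Theorem 3.2] when $N$ grows like a power of $n$.

## 2. The limits of the approximation

### 2.1. *Setting and assumptions*

Let $(X_i)_{i\in\mathbb Z}$ be a stationary sequence in $\mathbb R^d$ with marginal density $f$, and let $Y_1,\dots,Y_n$ be i.i.d. with the same density. A *pairing* is a joint law of the two samples with these marginals. We consider

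$$\hat f_h(x)=\frac1N\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \tilde f_h(x)=\frac1N\sum_{i=1}^nK\Big(\frac{x-Y_i}h\Big),$$

where always $n\ge3$, $n^{-1/d}\le h=h_n\le1$ and $N=nh^d$. Positive constants $c,C$ do not depend on $n$ or $h$, and probability spaces are complete. As in [16], $Z_n=\tilde O(a_n,b_n)$ means $P(|Z_n|>Ca_n)\le Cb_n$.

**ASSUMPTION 1.** The coefficients of absolute regularity satisfy $\beta(j)\le Ce^{-cj}$.

**ASSUMPTION 2.** The density $f$ is bounded, and $(X_0,X_j)$ has a density $f_j$ with $\sup_{j\ne0}\|f_j\|_\infty<\infty$.

**ASSUMPTION 3.** $K$ is a bounded Borel function supported on $[-1,1]^d$, with $\int K=1$. Let $K^{[\delta]}(x)$ be its oscillation over the open ball of radius $\delta$ around $x$. For some $\alpha>0$,

$$\int K^{[\delta]}\le C\delta^\alpha,\qquad0<\delta\le1.$$

**REMARK 1.** Assumptions 1 and 2 follow from the first two assumptions of [16]. They require no smoothness, lower bound or tail condition for $f$. Assumption 3 covers Hölder kernels, uniform kernels on convex bodies and products of univariate kernels of bounded variation.

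With $\mathcal FK(\omega)=\int K(x)e^{-2\pi i\omega\cdot x}dx$, define

$$K^\sharp(T)=\sup\{\tau\ge0:\operatorname{Leb}(|\mathcal FK|\ge\tau)\ge T\},\qquad p_K=\inf\{p>0:\mathcal FK\in L^p\},$$

$$R(N)=\frac1N\int_0^NK^\sharp(T)\,dT+\Big(\frac1N\int_N^\infty K^\sharp(T)^2\,dT\Big)^{1/2}.$$

Then $p_K\le2$ and $R(N)\ge c/N$. Hölder's inequality and the bound $K^\sharp(N)\le\|\mathcal FK\|_pN^{-1/p}$ give

$$R(N)\le2\|\mathcal FK\|_p\,N^{-1/p},\qquad1\le p\le2.\tag{2.1}$$

### 2.2. *A sequence with hidden polynomial blocks*

Our example uses the classical fact that the values of a random polynomial have limited independence; compare [12]. Fix an integer $r\ge4$. Cut $\mathbb Z$ into blocks by starting a new block at each site independently with probability $1/2$. For a block of length $k$, put

$$r_k=r+\lfloor k^{1/4}\rfloor,\qquad\delta_k=e^{-k^2}.$$

Draw $\theta_0,\dots,\theta_{r_k-1}$ uniformly from $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and draw $\zeta_1,\dots,\zeta_k$ from a fixed smooth density supported on $[-1,1]^d$. All draws are independent, also across blocks. The $l$th observation of the block is

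$$\Phi\Big(\sum_{j=0}^{r_k-1}l^j\theta_j+\delta_k\zeta_l\Big),\qquad l=1,\dots,k.\tag{2.2}$$

Here $\Phi$ acts on each coordinate as $u\mapsto F_0^{-1}(2\operatorname{dist}(u,\mathbb Z))$, with $F_0(x)=3x^2-2x^3$ on $[0,1]$. This map is Hölder continuous of order $1/2$. It serves only to make the densities Lipschitz on the whole space.

**LEMMA 2.1.** *The sequence (2.2) is stationary, has the density $f(x)=\prod_{j=1}^d6x_j(1-x_j)$ on $[0,1]^d$, and satisfies Assumptions 1 and 2. Any $r$ of its terms are i.i.d. with density $f$, also conditionally on the block boundaries. For each $j$, the densities of $(X_{i_1},\dots,X_{i_j})$ are bounded and Lipschitz, uniformly in $i_1<\dots<i_j$.*

### 2.3. *Lower and upper bounds*

A sample of size $n$ from (2.2) contains many long blocks which are almost determined by a few parameters. An i.i.d. sample cannot imitate them at substantially more than $n$ frequencies. This leads to the following bound.

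**THEOREM 2.1.** *Let $(X_i)$ be the sequence (2.2), let $K$ satisfy Assumption 3, and let $\varepsilon>0$. For every sequence of pairings,*

$$P\Big(\sup_x|\hat f_h(x)-\tilde f_h(x)|\ge K^\sharp(n^\varepsilon N)-n^{-1}\Big)\to1.$$

The sequence does not depend on $K$, $h$ or $\varepsilon$. The next theorem limits what any other example can achieve.

**THEOREM 2.2.** *Let Assumptions 1–3 hold and let $\lambda>0$. There are pairings, depending on $K$, $h$ and $\lambda$, for which*

$$\sup_{x\in\mathbb R^d}|\hat f_h(x)-\tilde f_h(x)|=\tilde O\big(n^{-1/2}(\log n)^{5/2}+R(N)(\log n)^7,\;n^{-\lambda}\big).$$

To compare the two bounds, take $h=n^{-a}$ with $0<a<1/d$. Let $\vartheta(K,a)$ be the supremum of all $\vartheta$ such that every sequence satisfying Assumptions 1 and 2 admits pairings with uniform error $O_P(n^{-\vartheta})$. The exponent in (1.1) is $\min\{1/2,1-ad\}$.

**COROLLARY 2.1.** *Let $K$ satisfy Assumption 3. If $p_K\ge1$, then*

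$$\vartheta(K,a)=\min\Big\{\frac12,\ \frac{1-ad}{p_K}\Big\}.$$

*If $p_K<1$, then $\vartheta(K,a)\ge\min\{1/2,1-ad\}$. Thus the exponent in (1.1) is retained for all $a$ if and only if $p_K\le1$. These statements remain true if joint densities of every order are required to be bounded.*

**REMARK 2.** (i) Let $K$ be proportional to $(1-|x|^2)^\nu1\{|x|<1\}$ with $\nu\ge0$. Its Fourier transform is a multiple of $|\omega|^{-d/2-\nu}J_{d/2+\nu}(2\pi|\omega|)$; see [21, Chapter IV]. The asymptotics of the Bessel function give, for $T\ge1$,

$$K^\sharp(T)\asymp T^{-1/p_K},\qquad p_K=\frac{2d}{d+1+2\nu}.$$

Hence (1.1) persists up to logarithms, for all bandwidths, exactly when $d\le1+2\nu$. This means $d=1$ for the uniform kernel on a ball, $d\le3$ for the Epanechnikov kernel and $d\le5$ for the biweight kernel. For the Epanechnikov kernel with $d\ge4$ and $h=n^{-1/(d+4)}$, the optimal exponent is

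$$\frac{2(d+3)}{d(d+4)}<\frac12.$$

(ii) Products of univariate kernels of bounded variation satisfy $|\mathcal FK(\omega)|\le C\prod_j(1+|\omega_j|)^{-1}$. They have $p_K\le1$ in every dimension.

(iii) For a Lipschitz kernel, $\int|\omega|^2|\mathcal FK|^2<\infty$. Therefore $K^\sharp(T)\le CT^{-1/2-1/d}$, and

$$R(N)\le CN^{-1/2-1/\max(d,2)}\log(2N).\tag{2.3}$$

## 3. Application to the standard bootstrap

Let $X_1^*,\dots,X_n^*$ be drawn with replacement from $X_1,\dots,X_n$, and let $\hat f_h^*$ be their kernel estimator. We compare the bootstrap error with the error of the i.i.d. estimator through

$$D_n^*=\sup_x\big|[\hat f_h^*(x)-\hat f_h(x)]-[\tilde f_h(x)-E\tilde f_h(x)]\big|.$$

For conclusions about the conditional law of the bootstrap, the $Y_i$ should be independent of the data.

**THEOREM 3.1.** *Let Assumptions 1–3 hold and let $\lambda>0$. The data, the resample and an i.i.d. sample independent of the data can be constructed so that*

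$$D_n^*=\tilde O\big(R(N)(\log n)^7,\;n^{-\lambda}\big).$$

By Theorem 2.2, the i.i.d. sample may be replaced by an independent copy of the time series, at the additional cost $n^{-1/2}(\log n)^{5/2}$.

For Lipschitz kernels, the bound printed in [16, Theorem 3.2] contains the term $N^{-1/2-1/(d+2)}$, apart from logarithms. It was observed in [4, Section F.9.4] that its proof appears to justify only $d+4$ in place of $d+2$. By (2.3), Theorem 3.1 gives $\max(d,2)$. When $N\ge n^\varepsilon$, it therefore supplies the printed exponent and a strictly better one.

No dependence is needed for the corresponding lower bound.

**THEOREM 3.2.** *Let the $X_i$ be i.i.d. with a bounded, compactly supported density. Let $K$ satisfy Assumption 3 and let $\varepsilon>0$. For every joint construction of the data, the resample and the $Y_i$, whether or not the $Y_i$ are independent of the data,*

$$P\big(D_n^*\ge K^\sharp(n^\varepsilon N)-n^{-1}\big)\to1.$$

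*If $p_K\ge1$ and $h=n^{-a}$ with $0<a<1/d$, the supremum of the exponents $\vartheta$ for which $D_n^*=O_P(n^{-\vartheta})$ can be achieved is consequently $(1-ad)/p_K$.*

## 4. Discussion

### 4.1. *How much do conditional densities add?*

In [16, Remark 1], the condition on conditional densities is regarded as a slight strengthening of bounded joint densities. For $p_K\le1$, Corollary 2.1 supports this view, since the exponent in (1.1) needs only bivariate densities. For $p_K>1$ and $(1-ad)/p_K<1/2$, the two conditions are a power of $n$ apart. Neither smooth joint densities of all orders nor independence of any fixed order closes this gap.

### 4.2. *The pairing behind the upper bounds*

Pairings in which the observations coincide to the extent achieved in [16] are ruled out whenever Theorem 2.1 contradicts (1.1). We instead transport both estimators to a common Gaussian vector.

Bounding a Wasserstein distance through Gaussian interpolation and a Hermite expansion is the method of [3], developed for local dependence in [9]. Representing test functions as inner products of bounded vectors is familiar from discrepancy theory [15]. Two further devices are used here. Each increment is moved along a curved path, which treats directions of large variance first and makes the bound independent of the dimension. Serial covariances are split according to which of the two points has the larger density, which removes the need for a lower bound on $f$.

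### 4.3. *What is left open?*

We have determined powers of $n$, but not the factors of order $n^{o(1)}$. For $p_K<1$ we do not claim that the term $N^{-1}$ is necessary. The lower bounds concern pairings of whole estimators. They do not show that confidence bands fail, because the law of a supremum can be approximated without such a pairing; see [6].

## 5. Proofs

**PROOF OF LEMMA 2.1.** Attach to each site an independent packet containing a block-start indicator, a sequence of $\theta$'s and a noise variable. A block uses the $\theta$'s of its first site. The process is then a shift-equivariant function of an i.i.d. sequence, and hence stationary.

If a block starts in $(0,j/2]$, then $(X_i)_{i\le0}$ is determined by the packets with indices at most $j/2$. If a block starts in $(j/2,j]$, then $(X_i)_{i\ge j}$ is determined by the remaining packets. Thus $\beta(j)\le C2^{-j/2}$.

Now condition on the boundaries. Any $r_k$ or fewer rows of the integer Vandermonde matrix $(l^j)$ are linearly independent. They define a surjective homomorphism of tori, which preserves Haar measure. The corresponding arguments of $\Phi$ in (2.2) are therefore independent and uniform. This proves the assertions about $f$ and independence, and hence Assumption 2.

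For $j$ given indices, the conditional density of the arguments of $\Phi$ is a product over blocks. A factor can differ from 1 only if $r_k<j$, which forces $k<j^4$. Such a factor is a convolution with a smooth density at a scale of at least $\delta_{j^4}$. So the unconditional density $g$ on $\mathbb T^{dj}$ and its gradient are bounded by a constant depending only on $j$. After application of $\Phi$, the density on $[0,1]^{dj}$ is

$$\prod_{b=1}^{dj}F_0'(x_b)\cdot2^{-dj}\sum_{\pm}g\big(\pm F_0(x_1)/2,\dots,\pm F_0(x_{dj})/2\big).$$

Its extension by zero is bounded and Lipschitz. □

**PROOF OF THEOREM 2.1.** In steps (i) and (ii), $f$ may be any bounded density with compact support.

(i) *Passage to a Hilbert space.* Put $\tau=K^\sharp(n^\varepsilon N)$. Only large $n$ with $\tau>1/n$ need to be considered. The set $\Omega=\{\omega:|\mathcal FK(h\omega)|\ge\tau\}$ has Lebesgue measure $D\ge n^{1+\varepsilon}$. For $|\omega|\ge1$, Assumption 3 gives

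$$2|\mathcal FK(\omega)|\le\int\Big|K(x)-K\Big(x+\frac{\omega}{2|\omega|^2}\Big)\Big|dx\le C|\omega|^{-\alpha}.$$

Hence $\Omega$ lies in the ball of radius $n^C$ around the origin.

Regard $L^2(\Omega;\mathbb C)$ as a real Hilbert space with norm $|\cdot|$, and set

$$v(x)=D^{-1/2}\big(e^{-2\pi i\omega\cdot x}-\mathcal Ff(\omega)\big)_{\omega\in\Omega}.$$

The map $v$ has Lipschitz constant at most $n^C$, and $Ev(Y_1)=0$. Plancherel's theorem yields

$$\sup_x\big||v(x)|-1\big|\le CD^{-1/2},\qquad E\langle w,v(Y_1)\rangle^2\le\|f\|_\infty|w|^2/D.\tag{5.1}$$

In particular, $|v|\le2$ for large $n$.

Let $S_X=\sum_iv(X_i)$ and $S_Y=\sum_iv(Y_i)$. On $\Omega$, the Fourier transform of $\hat f_h-\tilde f_h$ equals $n^{-1}D^{1/2}\mathcal FK(h\,\cdot)(S_X-S_Y)$. Both estimators are supported in a fixed bounded set, so

$$\sup_x|\hat f_h(x)-\tilde f_h(x)|\ge c\|\hat f_h-\tilde f_h\|_2\ge c\,\tau\,n^{(\varepsilon-1)/2}|S_X-S_Y|.\tag{5.2}$$

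(ii) *Two estimates.* A centered variable with $|Z|\le2$ satisfies $Ee^{sZ}\le\exp(e^{2s}EZ^2/4)$ for $s>0$. Choose $e^{2s}=n^\varepsilon$. Then (5.1) gives, for $|w|=1$ and $B>0$,

$$P(\langle w,S_Y\rangle\ge B)\le Cn^{-\varepsilon B/2}.$$

Suppose a deterministic set $\mathcal B$ has an $n^{-1}$-net with at most $n^\gamma$ elements, where $\gamma\ge1$ may depend on $n$. Take $B=4\gamma/\varepsilon$, apply a union bound to the net and use $|S_Y|\le2n$. With probability $1-O(1/n)$,

$$\langle w,S_Y\rangle\le C\gamma(|w|+1)\quad\text{for all }w\in\mathcal B.\tag{5.3}$$

Next, let the $X_i$ be 4-wise independent with density $f$. The variables $\langle v(X_i),v(X_l)\rangle$, $i<l$, are orthogonal, and their second moments are at most $C/D$. For a fixed index set $J$, put $w_J=\sum_{i\in J}v(X_i)$. Then, for fixed real $c_l$,

$$E\Big[\Big\langle w_J,\sum_lc_lv(X_l)\Big\rangle-\sum_{i\in J}c_i|v(X_i)|^2\Big]^2\le\frac{C|J|}D\sum_lc_l^2.\tag{5.4}$$

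(iii) *The long blocks.* Let $k=\lceil(\log n)^{2/3}\rceil$, and let $J$ be the union of the complete blocks of length $k$ in $\{1,\dots,n\}$. Their number has mean $(n-k+1)2^{-k-1}$ and variance at most $2k+1$ times this mean. Thus $|J|\ge n2^{-k-2}$ with probability tending to one. Conditioning on the boundaries and using Lemma 2.1, (5.1) and (5.4), we obtain

$$\langle w_J,S_X\rangle=(1+o_P(1))|J|,\qquad|w_J|^2=(1+o_P(1))|J|.\tag{5.5}$$

Let $\mathcal B$ be the set of all possible values of $w_I$ for a block $I$ of length $k$. The map $v\circ\Phi$ is Hölder of order $1/2$ with constant $n^C$. Deleting the noise in (2.2) changes $w_I$ by at most $Ckn^C\delta_k^{1/2}=o(1/n)$. Also $r_kk^{r_k}\le n$ for large $n$. So rounding the $\theta_j$ to a grid of mesh $n^{-C'}$ changes $w_I$ by $o(1/n)$, if $C'$ is large. Hence (5.3) holds with $\gamma=Cr_k$.

Given the boundaries, $E|w_I|\le2\sqrt k$ by pairwise independence, and $J$ consists of $|J|/k$ blocks. On the event (5.3), therefore,

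$$\langle w_J,S_Y\rangle\le Cr_k\sum_{I\subset J}(|w_I|+1)=O_P(r_kk^{-1/2})|J|=o_P(1)|J|.$$

Each probability estimate used here concerns only one of the two samples, so this holds under every pairing. With (5.5) and the Cauchy–Schwarz inequality, it gives $|S_X-S_Y|\ge|J|^{1/2}/2$ with probability tending to one. The right side of (5.2) is then at least $c\tau n^{\varepsilon/2}2^{-k/2}$, which eventually exceeds $\tau$. □

The upper bounds need two auxiliary results. Put

$$L=\log n,\qquad q=\lceil C_1L\rceil,\qquad m=\lceil C_2L^2\rceil.$$

The constant $C_1\ge\lambda+2$ is fixed later, and $C_2$ is then chosen so that $\beta(m)\le n^{-10q}$. For a random vector we write $\|U\|_q=(E|U|^q)^{1/q}$.

**LEMMA 5.1.** *Let Assumption 1 hold. Let $U_1,\dots,U_n$ take values in a Euclidean space, where $U_i$ is a function of $(X_l)_{|l-i|\le m}$, $|U_i|\le a_1$ and $\|U_i\|_2\le a_2$. Then, with an absolute constant $C$,*

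$$\Big\|\sum_i(U_i-EU_i)\Big\|_q\le Cmq\,(a_1+\sqrt n\,a_2).$$

**PROOF.** Split the indices into residue classes modulo $3m$. By Berbee's coupling [8, Proposition 2], the variables of one class agree with independent copies outside an event of probability at most $n\beta(m)$. That event contributes at most $2na_1(n\beta(m))^{1/q}\le2a_1$. For independent centered Hilbert-valued variables bounded by $2a_1$, with total variance at most $na_2^2$, the sum has $L^q$-norm at most $C(qa_1+\sqrt{qn}\,a_2)$; see [17, Theorem 4.1]. Add over the classes. □

Let $H$ be a finite-dimensional Euclidean space, spanned by a set $\mathcal U$ of at most $e^q$ vectors of length at most one. Let $\mathcal W$ be the $L^q$-Wasserstein distance for the norm $\max_{u\in\mathcal U}|\langle u,\cdot\rangle|$. Consider a measurable $\phi:\mathbb R^d\to H$ with $|\phi|\le1$ and $E\phi(X_0)=0$. Write

$$\xi_i=\phi(X_i),\qquad S=\sum_{i=1}^n\xi_i,\qquad\Sigma=E\xi_0\xi_0^\top,\qquad\hat\Sigma=\frac1n\sum_{i=1}^n\xi_i\xi_i^\top-\frac{SS^\top}{n^2}.$$

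Time indices in the sums below range over $\{1,\dots,n\}$.

**PROPOSITION 5.1.** *Let Assumption 1 hold.*

(i) *Suppose an operator $M$ satisfies*

$$M+M^\top=\sum_{0<|i-l|\le m}E\xi_i\xi_l^\top,\qquad|\langle u,Mz\rangle|\le b\sqrt{n\langle z,\Sigma z\rangle}\quad(u\in\mathcal U,\ z\in H).$$

*Then $\mathcal W(\mathcal L(S),\mathcal N(0,n\Sigma))\le C(L^7+b\sqrt L)$.*

(ii) *We have $\big\|\mathcal W(\mathcal N(0,n\hat\Sigma),\mathcal N(0,n\Sigma))\big\|_q\le CL^7$.*

*The constants depend only on $C_1$ and $C_2$. For independent observations one may take $M=0$ and $b=0$.*

**PROOF.** (a) *A transport inequality.* Let $Z_t$, $0\le t\le1$, have weakly continuous laws. Suppose that $\int_0^1E|V_t|^2dt<\infty$ and

$$\frac d{dt}EF(Z_t)=E\langle V_t,\nabla F(Z_t)\rangle,\qquad F\in C_c^\infty(H).\tag{5.6}$$

The superposition principle [1, Theorem 8.2.1] then provides a random absolutely continuous curve with the marginals $\mathcal L(Z_t)$, which follows the vector field $E(V_t\mid Z_t=\cdot)$. By the inequalities of Jensen and Minkowski,

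$$\mathcal W(\mathcal L(Z_0),\mathcal L(Z_1))^q\le\sum_{u\in\mathcal U}\Big(\int_0^1\|\langle u,V_t\rangle\|_q\,dt\Big)^q.\tag{5.7}$$

(b) *The interpolation.* Put $\ell=2m+1$ and $\sigma=\ell\sqrt q$. With a standard normal vector $g$ independent of the data, let

$$Q=Q_t=(1-t^2)n\Sigma+\sigma^2I,\qquad Z_t=tS+Q^{1/2}g.$$

Then

$$\frac d{dt}EF(Z_t)=E\langle S,\nabla F(Z_t)\rangle-t\operatorname{tr}\big(n\Sigma\,E\nabla^2F(Z_t)\big).\tag{5.8}$$

Fix $t$ and $u\in\mathcal U$. For $s>0$ define

$$B_s=I-e^{-sQ},\qquad\dot B_s=Qe^{-sQ},\qquad A_s=Q^{-1/2}B_s,\qquad w_s=\dot B_su.$$

With $\rho=\rho_t=\min\{n,(1-t^2)^{-1}\}$, we have

$$n\Sigma\preceq\rho Q,\qquad nA_s\Sigma A_s\preceq\rho I,\qquad\|A_s\|\le\min\{\sqrt s,1/\sigma\}.\tag{5.9}$$

The spectrum of $Q$ lies in $[\sigma^2,n+\sigma^2]$. Splitting the following integral at the reciprocals of these endpoints gives

$$\int_0^\infty\|A_s\|\,|Q^{1/2}w_s|\,ds\le\int_0^\infty\max_{\sigma^2\le y\le n+\sigma^2}(sy)^{3/2}e^{-sy}\,\frac{ds}s\le CL.\tag{5.10}$$

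(c) *Moving an increment along a curve.* Let $E_g$ denote integration over $g$ alone, and put $\mathcal E(y)=\exp(\langle y,g\rangle-|y|^2/2)$. The path $s\mapsto B_sa$ runs from $0$ to $a$. Integrating along it and using the Gaussian shift formula, we get

$$E_g[F(Z_t+a)-F(Z_t)]=E_g\langle\Psi(a),\nabla F(Z_t)\rangle,\qquad\Psi(a)=\int_0^\infty\dot B_sa\;\mathcal E(A_sa)\,ds.$$

Since $\dot B_s$ decays exponentially and $A_s$ is bounded, we may differentiate in $a$ in a direction $\xi$:

$$E_g\langle\xi,\nabla F(Z_t+a)\rangle=E_g\langle\Psi'(a)\xi,\nabla F(Z_t)\rangle.\tag{5.11}$$

We use the Hermite expansion $\mathcal E(y)=\sum_{k\ge0}I_k(y^{\otimes k})/k!$. Here $I_k$ is linear on $H^{\otimes k}$ and invariant under symmetrization. Hypercontractivity [11, Theorem 5.10] gives

$$\|I_k(T)\|_q\le q^{k/2}\sqrt{k!}\,\|T\|_q\tag{5.12}$$

for every random tensor $T$ independent of $g$, with the Hilbert–Schmidt norm on tensors. Termwise differentiation yields

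$$\langle u,\Psi'(-t\eta)\xi\rangle=\langle u,\xi\rangle+\sum_{k\ge1}\frac{(-t)^k}{k!}\int_0^\infty I_k\big(T_{k,s}(\eta,\xi)\big)ds,\tag{5.13}$$

where

$$T_{k,s}(\eta,\xi)=\langle w_s,\xi\rangle(A_s\eta)^{\otimes k}+k\langle w_s,\eta\rangle(A_s\eta)^{\otimes(k-1)}\otimes A_s\xi.$$

(d) *The velocity.* Put

$$\eta_i=\sum_{|l-i|\le m}\xi_l,\qquad e_i=E(\xi_i\mid X_l,\ |l-i|>m).$$

Comparing with the product law of past, present and future shows that the β-coefficient between $X_i$ and the conditioning variables is at most $3\beta(m)$. Thus $E|e_i|\le6\beta(m)$. Since $|e_i|\le1$, it follows that $\|e_i\|_q\le Cn^{-10}$.

The vector $Z_t-t\eta_i$ depends only on $g$ and the conditioning variables. Hence $E\langle\xi_i-e_i,\nabla F(Z_t-t\eta_i)\rangle=0$. By (5.11), we may replace $S$ in the inner product in (5.8) by

$$\sum_i\big[\xi_i-\Psi'(-t\eta_i)\xi_i\big]+\sum_i\Psi'(-t\eta_i)e_i.\tag{5.14}$$

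Write $T_{k,s}=\sum_iT_{k,s}(\eta_i,\xi_i)$ and $\Gamma=n\Sigma+M+M^\top$. Then $ET_{1,s}=2A_s\Gamma w_s$. The part of (5.14) which arises from $ET_{1,s}$ in (5.13) is therefore $2t\,\mathcal T(\Gamma)Q^{-1/2}g$, where

$$\mathcal T(\Gamma)=\int_0^\infty\dot B_s\Gamma B_s\,ds,\qquad\mathcal T(\Gamma)+\mathcal T(\Gamma)^\top=\Gamma.$$

For any fixed operator $O$, Gaussian integration by parts gives

$$E\langle OQ^{-1/2}g,\nabla F(Z_t)\rangle=\operatorname{tr}\big(O\,E\nabla^2F(Z_t)\big),\tag{5.15}$$

which depends only on $O+O^\top$. Consequently, this part of (5.14) and the trace term of (5.8) together may be replaced by $2tMQ^{-1/2}g$. We arrive at (5.6) with a vector $V_t$, the same for all $u$, such that

$$\begin{aligned}\langle u,V_t\rangle={}&-\sum_{k\ge1}\frac{(-t)^k}{k!}\int_0^\infty I_k(T_{k,s}-ET_{k,s})\,ds-\sum_{k\ge2}\frac{(-t)^k}{k!}\int_0^\infty I_k(ET_{k,s})\,ds\\&+2t\langle u,MQ^{-1/2}g\rangle+\sum_i\langle u,\Psi'(-t\eta_i)e_i\rangle.\end{aligned}\tag{5.16}$$

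(e) *Estimates.* Each $T_{k,s}(\eta_i,\xi_i)$ is a sum of at most $(k+1)\ell^k$ tensors of the form

$$\langle w_s,\xi_{i_0}\rangle\,A_s\xi_{i_1}\otimes\dots\otimes A_s\xi_{i_k}.\tag{5.17}$$

Lemma 5.1 and (5.9) imply

$$\|T_{k,s}-ET_{k,s}\|_q\le Cmq(k+1)\ell^k\|A_s\|^k\sqrt\rho\,|Q^{1/2}w_s|.$$

To bound the mean of (5.17), test it against a tensor of norm one, viewed as an operator $G:H\to H^{\otimes(k-1)}$. We have $E|GA_s\xi_{i_1}|^2\le\|A_s\Sigma A_s\|$, and each of the last $k-1$ factors has length at most $\|A_s\|$. By Cauchy–Schwarz, the mean has norm at most

$$\langle w_s,\Sigma w_s\rangle^{1/2}\,\|A_s\Sigma A_s\|^{1/2}\,\|A_s\|^{k-1}.$$

Summing and using (5.9), we find

$$|ET_{k,s}|\le(k+1)\ell^k\|A_s\|^{k-1}\rho\,|Q^{1/2}w_s|.$$

Now apply (5.12) and (5.10), noting that $q^{k/2}\ell^k=\sigma^k$ and $\sigma\|A_s\|\le1$. The first two terms of (5.16) have $L^q$-norms at most $CLmq\sigma\sqrt\rho$ and $CL\sigma^2\rho$. The third is normal, with standard deviation at most $2|Q^{-1/2}M^\top u|\le2b\sqrt\rho$. For the fourth, we use (5.13) and

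$$|T_{k,s}(\eta_i,e_i)|\le(k+1)\ell^k\|A_s\|^k|w_s||e_i|$$

to obtain the bound $Cn\sigma L\,n^{-10}\le C$.

These estimates also justify the expansions and the integrability required in (a). Since $\int_0^1\sqrt{\rho_t}\,dt\le\pi/2$ and $\int_0^1\rho_t\,dt\le CL$, inequality (5.7) gives

$$\mathcal W(\mathcal L(Z_0),\mathcal L(Z_1))\le C\big(Lmq\sigma+L^2\sigma^2+b\sqrt q\big)\le C\big(L^7+b\sqrt L\big).$$

The endpoint laws are those in assertion (i), convolved with $\mathcal N(0,\sigma^2I)$. Removing this convolution costs at most $C\sigma\sqrt q$. This proves (i).

(f) *The empirical covariance.* Fix the data and put $\Delta=n(\hat\Sigma-\Sigma)$. In the definition of $Z_t$, replace $S$ by an $\mathcal N(0,n\hat\Sigma)$ vector independent of $g$. Then

$$\frac d{dt}EF(Z_t)=t\operatorname{tr}\big(\Delta\,E\nabla^2F(Z_t)\big).$$

By (5.15), we may take $V_t=2t\,\mathcal T(\Delta)Q^{-1/2}g$. The variable $\langle u,V_t\rangle$ is normal, with standard deviation at most $2\int_0^\infty\|A_s\||\Delta w_s|\,ds$.

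Apply Lemma 5.1 to $\langle w_s,\xi_i\rangle\xi_i$ and to $\langle w_s,\xi_i\rangle$, and use $|S|\le n$. This gives

$$\|\Delta w_s\|_q\le Cmq\sqrt\rho\,|Q^{1/2}w_s|.$$

Integrating (5.7) over the data and using (5.10), we get the bound $Cmq^{3/2}L$. Removing the convolution as before proves (ii). □

**PROOF OF THEOREM 2.2.** (i) *Splitting the kernel.* Let $\chi$ be a fixed smooth, compactly supported function with values in $[0,1]$, equal to one on $[-1,1]^d$. Put

$$K_1=\chi\cdot\mathcal F^{-1}\big(\mathcal FK\cdot1\{|\mathcal FK|>K^\sharp(N)\}\big),\qquad K_2=K-K_1.$$

Both functions are real. By Plancherel's theorem,

$$\|K_2\|_2^2\le NK^\sharp(N)^2+\int_N^\infty(K^\sharp)^2\le NR(N)^2,\qquad\|K_1\|_1\le\|\chi\|_2\|K\|_2.$$

Moreover, $\|\mathcal FK_1\|_1\le\|\mathcal F\chi\|_1\int_0^NK^\sharp$. Hence, with $\Lambda=CNR(N)\ge1$,

$$\|\mathcal FK_1\|_1+\|K_2\|_\infty+\sqrt N\|K_2\|_2\le\Lambda,\qquad\|K_1\|_1\le C.\tag{5.18}$$

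In the real Hilbert space $L^2(\Lambda^{-1}|\mathcal FK_1|\,d\omega;\mathbb C)$, define

$$u_x=\operatorname{sgn}(\mathcal FK_1)\,e^{2\pi i\omega\cdot x/h},\qquad\psi(y)=e^{2\pi i\omega\cdot y/h}.$$

These vectors have length at most one. Fourier inversion gives $K_1((x-y)/h)=\Lambda\langle u_x,\psi(y)\rangle$.

(ii) *Reduction to a finite set.* Partition $\mathbb R^d$ into unit cubes, and call a cube light if its probability is below $n^{-\lambda-2}$. Let $\mathcal X$ be the union of the other cubes and their neighbors. The probability that two observations at least $m$ steps apart fall into the same light cube is at most $n^2(n^{-\lambda-2}+\beta(m))$. So with probability $1-O(n^{-\lambda})$, each light cube contains at most $m$ observations. In that case,

$$N\sup_{x\notin\mathcal X}\big(|\hat f_h(x)|+|E\hat f_h(x)|\big)\le Cm.\tag{5.19}$$

Put $\delta=n^{-1/\alpha}$. Choose a set $\mathcal X'$ of at most $n^C$ points such that each $x\in\mathcal X$ has an $x'\in\mathcal X'$ with $|x-x'|<\delta h$. Fix $C_1$ so that $|\mathcal X'|\le e^q$.

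Let $\mathcal U=\{u_{x'}:x'\in\mathcal X'\}$, let $H$ be its span, and let $\phi$ be the projection onto $H$ of $(\psi-E\psi(X_0))/2$. From now on, $S_X=\sum_i\phi(X_i)$ and $S_Y=\sum_i\phi(Y_i)$.

Let $\mathcal G$ consist of the functions $K^{[\delta]}((x'-\cdot)/h)$ and $\Lambda^{-1}K_2((x'-\cdot)/h)$ for $x'\in\mathcal X'$. Each $\gamma\in\mathcal G$ satisfies $\|\gamma\|_\infty+nE\gamma(X_0)^2\le C$. Those of the first kind also satisfy $nE\gamma(X_0)\le C$. Lemma 5.1 and Markov's inequality give

$$\max_{\gamma\in\mathcal G}\Big\{\Big|\sum_i[\gamma(X_i)-E\gamma(X_0)]\Big|+\sum_i\gamma(X_i)^2\Big\}=\tilde O(L^3,n^{-\lambda}).\tag{5.20}$$

The functions of the first kind control the passage from $x$ to $x'$, and those of the second kind control the contribution of $K_2$. Therefore

$$\sup_{x\in\mathcal X}\big|N[\hat f_h(x)-E\hat f_h(x)]-2\Lambda\langle u_{x'},S_X\rangle\big|=\tilde O(\Lambda L^3,n^{-\lambda}).\tag{5.21}$$

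Relations (5.19) and (5.21) hold for the i.i.d. sample as well.

(iii) *The serial covariances.* Let $\kappa(y,y')$ equal $1$, $1/2$ or $0$ according as $f(y)$ is smaller than, equal to or larger than $f(y')$. Put

$$M=\sum_{0<|i-l|\le m}E\big[\kappa(X_i,X_l)\,\xi_i\xi_l^\top\big].$$

Since $\kappa(y,y')+\kappa(y',y)=1$, the sum $M+M^\top$ is as required in Proposition 5.1.

Let $z\in H$. For almost every $y$ with $f(y)>0$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\int\kappa(y,y')\,|\langle z,\phi(y')\rangle|\,f_j(y,y')\,dy'&\le\langle z,\Sigma z\rangle^{1/2}\Big(\int_{f(y')\ge f(y)}\frac{f_j(y,y')^2}{f(y')}\,dy'\Big)^{1/2}\\&\le\langle z,\Sigma z\rangle^{1/2}\,\|f_j\|_\infty^{1/2}.\end{aligned}$$

The last step uses $\int f_j(y,y')\,dy'=f(y)$. Where $f(y)=0$, the left side vanishes almost everywhere.

Now $2\Lambda\langle u_{x'},\phi(y)\rangle$ equals $K_1((x'-y)/h)$ minus its mean. By (5.18), both the Lebesgue $L^1$-norm of $K_1((x'-\cdot)/h)$ and this mean are $O(h^d)$. It follows that

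$$|\langle u_{x'},Mz\rangle|\le Cnmh^d\Lambda^{-1}\langle z,\Sigma z\rangle^{1/2}.$$

Thus we may take $b=Cm\sqrt n\,h^d/\Lambda$.

(iv) *The pairing.* Apply Proposition 5.1(i) to both samples. They have the same $\Sigma$, so

$$\mathcal W(\mathcal L(S_X),\mathcal L(S_Y))\le C\big(L^7+L^{5/2}\sqrt n\,h^d/\Lambda\big).$$

Couple the sums optimally, and draw each sample from its conditional law given its sum. Markov's inequality of order $q$, together with (5.19), (5.21) and $E\hat f_h=E\tilde f_h$, proves the theorem. □

**PROOF OF COROLLARY 2.1.** The lower estimates for $\vartheta(K,a)$ follow from Theorem 2.2 and (2.1).

Suppose that $p_K\ge1$ and $0<p<p_K$. There are $T_j\to\infty$ with $K^\sharp(T_j)\ge T_j^{-1/p}$, since otherwise $\mathcal FK$ would lie in $L^{p'}$ for all $p'>p$. Along $n=\lfloor T_j^{1/(1-ad+\varepsilon)}\rfloor$, monotonicity gives

$$K^\sharp(n^\varepsilon N)\ge cn^{-(1-ad+\varepsilon)/p}.\tag{5.22}$$

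This dominates $n^{-1}$ if $p$ is close to $p_K$ and $\varepsilon$ is small. Theorem 2.1 now implies $\vartheta(K,a)\le(1-ad)/p_K$.

For the bound $\vartheta(K,a)\le1/2$ we use the argument of [16, Section 4.3]. Take the stationary Markov chain on $[0,1]^d$ with transition density $1+\cos(\pi x_1)\cos(\pi y_1)$. Its $j$-step density is $1+2^{1-j}\cos(\pi x_1)\cos(\pi y_1)$. So it satisfies Assumptions 1 and 2 and has bounded joint densities of every order.

The autocovariances of its first coordinate are positive. The mean of that coordinate therefore has a different normal limit than in the i.i.d. model. The difference between the two sample means equals $\int x_1(\hat f_h-\tilde f_h)\,dx$, which is at most $C\sup_x|\hat f_h-\tilde f_h|$ in modulus. Hence no pairing has error $o_P(n^{-1/2})$. □

**PROOF OF THEOREM 3.1.** We keep the notation of the proof of Theorem 2.2, and put $S^*=\sum_i\phi(X_i^*)-S_X$. Given the data, this is a sum of i.i.d. centered vectors of length at most two, with covariance $\hat\Sigma$.

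Apply Proposition 5.1(i) conditionally to $S^*/2$, and unconditionally to $S_Y$. Together with part (ii), this yields

$$\big\|\mathcal W\big(\mathcal L(S^*\mid X_1,\dots,X_n),\ \mathcal L(S_Y)\big)\big\|_q\le CL^7.$$

Optimal couplings can be chosen as measurable functions of their marginals [22, Corollary 5.22]. Use such a coupling given the data. Then draw the resample conditionally on $S^*$ and the data, and draw the $Y_i$ conditionally on $S_Y$. The conditional law of $S_Y$ does not depend on the data, so the $Y_i$ are independent of the data.

It remains to check the discretization. Work on the event where (5.20) holds and each light cube contains at most $m$ observations. Add to $\mathcal G$ the indicators of the at most $n$ occupied light cubes. Every function in the enlarged class is bounded by $C$ and satisfies $\sum_i\gamma(X_i)^2\le CL^3$. A conditional application of Lemma 5.1 gives

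$$\max_\gamma\Big|\sum_i[\gamma(X_i^*)-\gamma(X_i)]\Big|=\tilde O(L^{9/2},n^{-\lambda}).$$

Hence, with probability $1-O(n^{-\lambda})$ and up to a uniform error $O(\Lambda L^{9/2})$, the function $N(\hat f_h^*-\hat f_h)$ equals $2\Lambda\langle u_{x'},S^*\rangle$ on $\mathcal X$ and zero elsewhere. Combining this with (5.19) and (5.21) for the $Y_i$ completes the proof. □

**PROOF OF THEOREM 3.2.** We return to the notation of the proof of Theorem 2.1. The set $v(\operatorname{supp}f)$ has an $n^{-1}$-net of size $n^C$. By (5.3), there is a fixed positive integer $B$ such that

$$\sup_{x\in\operatorname{supp}f}\langle v(x),S_Y\rangle\le B$$

with probability tending to one.

Let $\nu_i$ be the number of times index $i$ is drawn in the resample. These counts are independent of the data. Put

$$S^*=\sum_i(\nu_i-1)v(X_i),\qquad J=\{i:\nu_i=B+3\}.$$

Then $|J|/n\to e^{-1}/(B+3)!$ in probability, and $\sum_i(\nu_i-1)^2=O_P(n)$. Conditioning on the counts and applying (5.1) and (5.4), we get

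$$\langle w_J,S^*\rangle=(B+2+o_P(1))|J|,\qquad|w_J|^2=(1+o_P(1))|J|.$$

On the other hand, $\langle w_J,S_Y\rangle\le B|J|$ with probability tending to one. So $|S^*-S_Y|\ge c\sqrt n$ with probability tending to one.

The calculation leading to (5.2) now gives

$$D_n^*\ge c\,\tau\,n^{(\varepsilon-1)/2}|S^*-S_Y|\ge c\,\tau\,n^{\varepsilon/2},$$

which proves the first assertion. The second follows from (5.22), (2.1) and Theorem 3.1. □
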